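# Free Perception and Asymptotic Flatness in Low-Noise Gaussian Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoiser whose output must have the law of the clean signal can need up to twice the minimum mean-square error (MMSE). We determine exactly which sources avoid this penalty as the noise level $\sigma$ vanishes. For every source on $\mathbb R^d$ with finite second moment, the excess error is $o(\sigma^2)$ if and only if the source is asymptotically flat: magnified about a random sample, it approaches Lebesgue measure on a subspace. Equivalently, the denoiser Jacobian approaches an orthogonal projector. Whenever any decoder has excess $o(\sigma^2)$, the probability-flow decoder does too. Sufficiency follows from an exact, dimension-free formula for the mean-square curvature of flow trajectories. Necessity follows from a rigidity theorem for measures preserved by noising and denoising. The optimal error ratio tends to $1$ for every rectifiable source that is not purely atomic, stays strictly between $1$ and $2$ for regular fractals of noninteger dimension, and tends to $4/\pi$ for every finite source.

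## 1 Introduction

Restoration methods are judged both by their error and by the realism of their output. We observe $Y_\sigma=X+\sigma Z$, where $X\sim\mu$ and $Z$ is an independent standard Gaussian. The posterior mean minimizes squared error, but its law differs from $\mu$. A decoder has *perfect perception* when its output has law $\mu$. Let $\rho(\sigma)$ be the smallest error of such a decoder divided by the MMSE. Blau and Michaeli (2018) showed that $1\le\rho\le2$, since posterior sampling costs exactly a factor of two, or 3 dB.

The penalty can be much smaller. Theis et al. (2022) proved that, for a smooth density with finite Fisher information, the probability-flow decoder recovers the whole 3 dB as $\sigma\to0$. Their hypothesis excludes manifolds, sparse signals, and generators with a low-dimensional latent space. This leaves two questions. Which sources satisfy $\rho(\sigma)\to1$? Does the flow decoder attain this limit whenever it is attainable?

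Our starting point comes from the numerical analysis of samplers. Zhang (2026) studies the last step of a diffusion sampler through the identity

$$
D_s(x(s))=x(s)-s\,x'(s),
$$

where $D_s$ is the posterior mean and $x(\cdot)$ is a probability-flow trajectory. The linear term of the trajectory cancels, so the posterior mean misses the endpoint $x(0)$ only through curvature. That work assumes bounded terminal derivatives and builds higher-order terminal maps. In denoising, the same endpoint is a perfect-perception decoder, and the same discrepancy is its excess error. We compute the mean-square curvature for an arbitrary source and show that its vanishing is also necessary for *any* decoder to avoid the penalty.

Freirich et al. (2021) express the optimal excess as the squared Wasserstein distance between $\mu$ and the law of the posterior mean, and evaluate it for Gaussians. Beyler and Bach (2025) bound this distance under several regularity assumptions. Zhang (2026) shows that it is $\Theta(\sigma^2)$ on closed $C^4$ manifolds with a positive $C^2$ density, and $\Theta(\sigma^{3/2})$ on an interval. Flow-based decoders are known to be optimal for orthogonal transforms of product laws (Theis et al., 2022) and along the whole Gaussian tradeoff curve (Wang et al., 2026). Zilberstein et al. (2026) traverse the tradeoff with flow maps. We know of no earlier necessary and sufficient condition for the penalty to vanish.

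The geometric side has a separate history. Wu and Verdú (2011) study the low-noise limit of $\mathrm{mmse}/\sigma^2$. Denoisers approach nearest-point projections near regular supports (Wan et al., 2025), and Jacobians of trained denoisers resemble projectors (Mohan et al., 2020). Our magnification argument uses the tangent measures of Preiss (1987), with random base points as in Hochman (2010).

**Contributions.** (i) We prove that free perception, a vanishing excess for the flow decoder, straight terminal trajectories, a projector Jacobian, and asymptotic flatness are equivalent. (ii) We bound the excess of the flow decoder at every noise level by moments of the Jacobian, with no dimension-dependent constant. (iii) We classify rectifiable, fractal, and finite sources, and show that information dimension alone does not decide the question.

## 2 Preliminaries: one observation, three decoders

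A *source* is a probability law $\mu$ on $\mathbb R^d$ with finite second moment that is not a point mass. Write $\gamma_s$ for the density of $\mathcal N(0,s^2I)$ and $p_s=\mu*\gamma_s$.

**Posterior mean and Jacobian.** Differentiation of $p_s$ gives

$$
D_s(y):=\mathbb E[X\mid Y_s=y]=y+s^2\nabla\log p_s(y),\qquad
J_s:=\nabla D_s=s^{-2}\operatorname{Cov}(X\mid Y_s=\cdot)\succeq0.
\tag{1}
$$

Inside expectations, $J_s$ is evaluated at $Y_s$. The normalized MMSE is

$$
m(s):=s^{-2}\,\mathrm{mmse}(s)=\mathbb E\operatorname{tr}J_s\in(0,d].
$$

**The optimal perfect-perception decoder.** A decoder $\widehat X$ may be randomized and is conditionally independent of $X$ given $Y_\sigma$. Orthogonality gives

$$
\mathbb E|\widehat X-X|^2=\mathrm{mmse}(\sigma)+\mathbb E|\widehat X-D_\sigma(Y_\sigma)|^2 .
$$

Every coupling of $D_\sigma(Y_\sigma)$ with $\mu$ defines a perfect-perception decoder. The smallest normalized excess is therefore (Freirich et al., 2021)

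$$
g(\sigma)=\sigma^{-2}W_2^2\big((D_\sigma)_\#p_\sigma,\mu\big),\qquad \rho=1+g/m .
\tag{2}
$$

**The probability-flow decoder.** Solve

$$
x'(s)=-s\nabla\log p_s(x(s))=\frac{x(s)-D_s(x(s))}{s},\qquad x(\sigma)=Y_\sigma,
\tag{3}
$$

toward $s=0$. The velocity equals $\mathbb E[Z\mid Y_s=\cdot]$. It is smooth for $s>0$, has $L^2(p_s)$ norm at most $\sqrt d$, and solves the continuity equation with $p_s$.

For a locally Lipschitz velocity integrable against a solution of the continuity equation, almost every characteristic exists globally and the characteristics transport that solution (Ambrosio et al., 2008, Proposition 8.1.8). Thus $x(s)\sim p_s$ for $0<s\le\sigma$. The velocity bound gives a limit $x(0)\sim\mu$, almost surely and in $L^2$. This limit is the flow decoder. We set

$$
g_{\rm fl}(\sigma):=\sigma^{-2}\,\mathbb E|x(0)-D_\sigma(Y_\sigma)|^2\ge g(\sigma),\qquad \rho_{\rm fl}:=1+g_{\rm fl}/m .
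$$

## 3 Free perception and asymptotic flatness

**Definition 1 (Free perception).** Perception is *asymptotically free* for $\mu$ if $g(\sigma)\to0$ as $\sigma\to0$. The source is *nondegenerate* if $\liminf_{\sigma\to0}m(\sigma)>0$.

For a nondegenerate source, free perception is equivalent to $\rho(\sigma)\to1$.

To describe local geometry, define the *blow-up* $\mu_{x,\sigma}$ by

$$
\int\phi\,d\mu_{x,\sigma}
=\frac{\int\phi\big((x'-x)/\sigma\big)\,\mu(dx')}{\int e^{-|x'-x|^2/(2\sigma^2)}\,\mu(dx')}.
$$

Put $w(u)=(1+|u|)^{-d-2}$. Blow-ups belong to the space $\mathcal M$ of measures $\nu$ with $\int w\,d\nu<\infty$ and $\int e^{-|u|^2/2}d\nu=1$. We give $\mathcal M$ the bounded-Lipschitz distance $\mathsf d$ between the finite measures $w\nu$. It is a Polish space, and convergence means convergence of $\int\phi\,d\nu$ for every continuous $\phi=O(w)$.

**Definition 2 (Asymptotic flatness).** The *flat measures* form the compact set

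$$
\mathcal F=\big\{(2\pi)^{-k/2}\,\mathcal H^k|_V:\ V\text{ a linear subspace of dimension }k,\ 0\le k\le d\big\}.
$$

The source is *asymptotically flat* if

$$
F(\sigma):=\mathbb E\min\{1,\mathsf d(\mu_{X,\sigma},\mathcal F)\}\longrightarrow0 .
$$

The subspace and its dimension may change with both the point and the scale.

Two further quantities describe the denoiser and the flow. The *projector defect* and the *terminal curvature* are

$$
\delta(\sigma):=\mathbb E\operatorname{tr}\big[J_\sigma(I-J_\sigma)^2\big],\qquad
\kappa(\sigma):=\frac1\sigma\int_0^\sigma s^2\,\mathbb E|x''(s)|^2\,ds .
$$

For $J\succeq0$, the trace of $J(I-J)^2$ is nonnegative and vanishes exactly when $J$ is an orthogonal projector.

**Theorem 1 (Characterization of free perception).** *Let $\mu_n$ be sources on $\mathbb R^d$ and let $\sigma_n>0$. The following are equivalent as $n\to\infty$.*

1. *$g_n(r\sigma_n)\to0$ for every $r\in[1/2,1]$.*
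2. *$g_{{\rm fl},n}(r\sigma_n)\to0$ for every $r\in[1/2,1]$.*
3. *$\kappa_n(\sigma_n)\to0$.*
4. *$\delta_n(\sigma_n)\to0$.*
5. *$F_n(\sigma_n)\to0$.*

*In particular, for a fixed source, if one of $g,g_{\rm fl},\kappa,\delta,F$ tends to zero with $\sigma$, then all five do. For a nondegenerate source,*

$$
\rho(\sigma)\to1\iff\rho_{\rm fl}(\sigma)\to1\iff\mu\text{ is asymptotically flat}.
$$

*The proof is in Appendix C.*

Because the sources may vary with $n$, the equivalence is uniform. The projector defect at one noise level decides whether perception is nearly free over the octave below it, with tolerances that depend only on $d$.

## 4 Terminal curvature and rigidity

**The Jacobian determines the curvature.** Equation (3) gives $D_s(x(s))=x(s)-sx'(s)$, whose derivative is $-sx''(s)$. Since $sx'(s)\to0$ in $L^2$,

$$
x(0)-D_\sigma(Y_\sigma)=\int_0^\sigma s\,x''(s)\,ds .
\tag{4}
$$

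This integrated form of the identity in Zhang (2026) needs no differentiability at zero. The mean square of its integrand can be computed exactly. Put $b(s):=\mathbb E\operatorname{tr}[J_s(I-J_s)]$.

**Theorem 2 (Dimension-free curvature identity).** *Every source satisfies*

$$
s^2\,\mathbb E|x''(s)|^2=\delta(s)+\frac s2\,b'(s),\qquad s>0 .
\tag{5}
$$

*Consequently, at every $\sigma>0$,*

$$
g(\sigma)\le g_{\rm fl}(\sigma)\le\kappa(\sigma)
=\frac{b(\sigma)}2+\frac1\sigma\int_0^\sigma\Big(\delta-\frac b2\Big)ds
\le\bar\delta+\sqrt{\bar m\,\bar\delta},
\tag{6}
$$

*where $\bar m$ and $\bar\delta$ are the suprema of $m$ and $\delta$ over $(0,\sigma]$. The proof is in Appendix A.*

For a Gaussian source with positive covariance eigenvalues $c_i$, one has $g\sim\frac{\sigma^2}4\sum_ic_i^{-1}$ and $\kappa\sim\frac{\sigma^2}3\sum_ic_i^{-1}$. The bound $g\le\kappa$ then loses only a factor $4/3$.

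Following the flow briefly and then sampling the posterior improves the 3 dB bound for all sources.

**Corollary 1 (Strict improvement on posterior sampling).** *There is $c_d>0$ such that $\rho(\sigma)\le2-c_d\,m(\sigma)^3$ for every source and every $\sigma$. Hence $\limsup_{\sigma\to0}\rho(\sigma)<2$ for every nondegenerate source.*

**Free perception forces a fixed point.** The converse cannot use trajectories, because an optimal decoder need not follow the flow. By (2), a vanishing excess means that noising and denoising nearly preserve $\mu$ at scale $\sigma$. Limits of blow-ups are then preserved exactly. For a measure $\nu$ whose mass on centered balls grows at most polynomially, define $p_s^\nu=\nu*\gamma_s$ and define $D_s^\nu,J_s^\nu$ by the derivative formulas in (1).

**Theorem 3 (Rigidity of denoising fixed points).** *Let $\nu\neq0$ have polynomial growth, and suppose that*

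$$
(D_s^\nu)_\#\,p_s^\nu=\nu
\tag{7}
$$

*for a set of levels $s$ with an accumulation point in $(0,\infty)$. Then $\nu$ is a constant multiple of Lebesgue measure on an affine subspace. The proof is in Appendix B.*

One level forces a convex support and an analytic density. The order-$s^2$ term of (7) makes this density harmonic; this term reflects the backward heat flow found in denoising by Sonoda and Murata (2019). Finally, the posterior mean puts too little mass near a boundary to reproduce a harmonic density.

The use of several levels has a concrete reason. Linearized about Lebesgue measure, the left side of (7) multiplies frequency $\xi$ by $(1+s^2|\xi|^2)e^{-s^2|\xi|^2/2}$. At each fixed $s$, this multiplier equals one at some nonzero frequency.

## 5 Classification of sources

A source is *rectifiable* if $\mu=\sum_{k=0}^d\mu_k$, where $\mu_k\ll\mathcal H^k$ is carried by countably many Lipschitz images of $\mathbb R^k$. It is *$\alpha$-regular* if

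$$
A^{-1}r^\alpha\le\mu(B(x,r))\le Ar^\alpha\qquad(x\in\operatorname{supp}\mu,\ 0<r\le r_0).
$$

**Theorem 4 (Low-noise cost of perfect perception).** *The statements in Table 1 hold. In its second row, $c>0$ depends only on $(d,\alpha,A)$ and the bounds hold for every $\sigma\le r_0$. The proof is in Appendix D.*

| Source | Flat | $m(\sigma)$ | Optimal ratio $\rho$ | Flow ratio $\rho_{\rm fl}$ |
|---|---|---|---|---|
| Rectifiable, not purely atomic | yes | $\to\sum_k k\,\mu_k(\mathbb R^d)$ | $\to1$ | $\to1$ |
| $\alpha$-regular, $\alpha\notin\mathbb Z$ | no | $\ge c$ | in $[1+c,\,2-c]$ | $\ge1+c$ |
| Four-corner Cantor measure, information dimension $1$ | no | $\ge c$ | in $[1+c,\,2-c]$ | $\ge1+c$ |
| The planar source of Appendix D.3, information dimension $3/2$ | yes | $\ge1-o(1)$ | $\to1$ | $\to1$ |
| Finite support | yes | $\to0$ | $\to4/\pi$ | $\to4/\pi$ |

*Table 1: Perfect-perception error divided by the MMSE at low noise. Posterior sampling has ratio $2$ in every row.*

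**Rectifiable sources.** The first row covers arbitrary densities, manifolds with boundaries or intersections, mixtures of different dimensions, and spike-and-slab priors. It also covers every nonconstant ReLU generator with Gaussian input. No reach, smoothness, or lower bound on the density is required.

**Fractal sources.** Regular fractals of noninteger dimension pay a fixed penalty at every small noise level. The third and fourth rows show that integer information dimension is neither sufficient nor necessary for free perception.

**Finite sources.** Here both errors are exponentially small and come from rare observations near decision boundaries. Their ratio tends to $4/\pi$, about 1.05 dB, for all atoms and weights. The flow decoder is again optimal to first order. This row also shows that the ratio statement in Theorem 1 needs nondegeneracy.

## 6 Conclusion

Perfect perception is free at low noise exactly when the source is asymptotically flat. The condition can be read from the denoiser Jacobian, and under it the probability flow recovers the full 3 dB lost by posterior sampling on every nondegenerate source.

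The results concern exact denoisers. The upper bound (6) is explicit and dimension-free, whereas the converse uses compactness and gives no explicit modulus. We do not compute the ratio for fractal sources or decide whether the flow is optimal for them.

## A Proofs for the curvature identity

### A.1 Integrability

Write $U=\log p_s$, $H=\nabla^2U$, and $L=\Delta+\nabla U\cdot\nabla$. For a multi-index $\beta\ne0$, the function $s^{|\beta|}\partial^\beta U$ is a universal polynomial in conditional moments of $Z$ given $Y_s$. Jensen's and Hölder's inequalities give

$$
\big\|s^{|\beta|}\partial^\beta U\big\|_{L^q(p_s)}\le C(d,\beta,q),\qquad 1\le q<\infty,
\tag{8}
$$

uniformly in $s$ and in the source. In particular, all moments of $J_s$ are uniformly bounded.

Call $Q$ *admissible* if it is a polynomial in $s^{\pm1}$ and these derivatives. By (8), $p_sQ\in W^{1,1}(\mathbb R^d)$. Integration by parts therefore gives

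$$
\mathbb E[Q\,LR]=-\mathbb E\langle\nabla Q,\nabla R\rangle
\tag{9}
$$

whenever $Q$ and the components of $\nabla R$ are admissible.

The heat equation reads $\partial_sU=s(\Delta U+|\nabla U|^2)$. Hence the derivative along the flow, $\frac d{ds}=\partial_s-s\nabla U\cdot\nabla$, preserves admissibility. Since $x(s)\sim p_s$, Fubini's theorem shows that $\mathbb EQ$ is smooth in $s$, with derivative $\mathbb E\frac{dQ}{ds}$.

### A.2 The identity and its consequences

*Proof of Theorem 2.* Differentiating the heat equation in space gives

$$
\frac d{ds}\nabla U=s\,L\nabla U,\qquad \frac d{ds}H=s(LH+2H^2),
$$

where $L$ acts on components. Since $x'=-s\nabla U$, $D_s=y+s^2\nabla U$, $Ly=\nabla U$, and $J_s=I+s^2H$, it follows that

$$
x''=-LD_s,\qquad s\frac d{ds}J_s=s^2LJ_s+2J_s(J_s-I).
\tag{10}
$$

Put $m_j=\mathbb E\operatorname{tr}J_s^j$ and $T=s^2\,\mathbb E\|\nabla J_s\|^2$, where the squared norm sums the squares of all entries. The second equation in (10), with (9), yields

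$$
\frac s2m_1'=m_2-m_1,\qquad \frac s2m_2'=-T+2(m_3-m_2).
\tag{11}
$$

These are forms of the known MMSE derivative formulas (Guo et al., 2011; Ledoux, 2016).

Let $R$ be a component of $D_s$. The commutation rule $\nabla LR=L\nabla R+H\nabla R$ and two applications of (9) give the integrated Bochner formula (Bakry et al., 2014)

$$
\mathbb E(LR)^2=\mathbb E\|\nabla^2R\|^2-\mathbb E\langle\nabla R,H\nabla R\rangle .
$$

Sum over components and use $s^2H=J_s-I$ and (11):

$$
s^2\,\mathbb E|x''|^2=T+m_2-m_3=-\frac s2m_2'+m_3-m_2 .
$$

Now $b=m_1-m_2$, so $-\frac s2m_2'=\frac s2b'+m_1-m_2$. Since $\delta=m_1-2m_2+m_3$, this proves (5).

The function $b$ is bounded by (8). Integrating (5) by parts over $(0,\sigma)$ gives the equality in (6). Cauchy–Schwarz in (4) gives $g_{\rm fl}\le\kappa$. Finally, if $\lambda_i\ge0$ are the eigenvalues of $J_s$, then

$$
|b|=\Big|\mathbb E\sum_i\sqrt{\lambda_i}\cdot\sqrt{\lambda_i}\,(1-\lambda_i)\Big|\le\sqrt{m\delta}.
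\tag{12}
$$

This proves the last inequality. $\square$

*Proof of Corollary 1.* Rescale so that $\sigma=1$, and write $m=m(1)$. By (8) and (10), $s^2\mathbb E|x''(s)|^2\le C_d$, where we may take $C_d\ge d$.

Follow the flow to $s=1-h$, with $0<h\le1/2$, and draw $\widehat X$ from the posterior given the observation $x(s)$ at level $s$. This decoder has law $\mu$ and conditional mean $D_s(x(s))$. Hence

$$
g(1)\le\mathrm{mmse}(s)+\mathbb E\Big|\int_s^1t\,x''(t)\,dt\Big|^2\le\mathrm{mmse}(s)+C_dh^2 .
$$

By (11) and $m_2\ge m_1^2/d$, we have $\mathrm{mmse}'(t)=2t\,m_2(t)\ge2\,\mathrm{mmse}(t)^2/(dt^3)$. Integration gives

$$
\frac1{\mathrm{mmse}(s)}\ge\frac1m+\frac{s^{-2}-1}d\ge\frac1m+\frac{2h}d .
$$

Because $2hm/d\le1$, this implies $\mathrm{mmse}(s)\le m-hm^2/d$. The choice $h=m^2/(2dC_d)\le1/2$ gives $g(1)\le m-m^4/(4d^2C_d)$. $\square$

## B Rigidity of denoising fixed points

We omit the superscript $\nu$. The function $s^2\log p_s(y)+|y|^2/2$ is convex with gradient $D_s$. Evaluating its tangent plane at $y$ at the origin gives

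$$
|D_s(y)|\le R\quad\Longrightarrow\quad p_s(y)\le p_s(0)\exp\Big(\frac{R|y|-|y|^2/2}{s^2}\Big).
\tag{13}
$$

In particular, $(D_s)_\#p_s$ is locally finite.

**Proposition 1 (One-level fixed points).** *Let $\nu\ne0$ have polynomial growth and satisfy (7) at one level. Let $\Omega$ be the relative interior of the convex hull of its support, and let $k=\dim\Omega$. Then $\nu=f\,\mathcal H^k|_\Omega$, with $f$ positive and real-analytic on $\Omega$.*

*Proof.* Choose coordinates in which the affine hull of the support is $\mathbb R^k\times\{0\}$. Then $p_s$ is the product of a function of the first $k$ coordinates and a Gaussian density in the others. The map $D_s$ ignores the latter coordinates. Thus (7) holds within $\mathbb R^k$, and we work there. The case $k=0$ is trivial.

The posteriors $\gamma_s(y-u)\nu(du)/p_s(y)$ form a minimal exponential family with natural parameter $y/s^2$ ranging over $\mathbb R^k$. The mean map of such a family is a bijection onto the interior of the convex hull of the support (Brown, 1986, Theorem 3.6). Moreover, $J_s$ is positive definite, and $p_s(y)$ is real-analytic in $(y,s)\in\mathbb R^k\times(0,\infty)$. Hence $D_s:\mathbb R^k\to\Omega$ is an analytic diffeomorphism for every $s>0$. At the given level, change of variables yields $f=(p_s/\det J_s)\circ D_s^{-1}$. $\square$

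*Proof of Theorem 3.* Work in $\mathbb R^k$ as above, with $k\ge1$. At each of the given levels,

$$
f(D_s(y))\det J_s(y)=p_s(y),\qquad y\in\mathbb R^k .
\tag{14}
$$

For fixed $y$, both sides are defined and analytic in $s\in(0,\infty)$. Therefore (14), and with it (7), holds for every $s>0$.

*The density is harmonic.* Fix $y\in\Omega$. Split $\nu$ into a smooth compactly supported density and a remainder that vanishes near $y$. By polynomial growth, the remainder contributes $O(e^{-c/s^2})$ to $p_s(y)$ and its first two derivatives. Thus, at $y$ and as $s\to0$,

$$
p_s=f+\tfrac{s^2}2\Delta f+o(s^2),\qquad
f(D_s)=f+s^2\frac{|\nabla f|^2}f+o(s^2),\qquad
\det J_s=1+s^2\Delta\log f+o(s^2).
$$

The left side of (14) is $f+s^2\Delta f+o(s^2)$. Comparison gives $\Delta f=0$ on $\Omega$.

*There is no boundary.* Suppose $\Omega\ne\mathbb R^k$. Choose an open ball $B(x_0,r)\subset\Omega$ that touches $\partial\Omega$ at $z=x_0+re$, where $|e|=1$. A supporting hyperplane at $z$ is tangent to this ball. The affine function $h(u)=\langle z-u,e\rangle$ is therefore nonnegative on $\Omega$.

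For $0<t<r$, let $B_t=B(z-te,t/2)\subset B(x_0,r)$. Harnack's inequality in the larger ball gives $f(u)\ge c(r-|u-x_0|)$. Hence

$$
\nu(B_t)\ge c\,t^{k+1}.
\tag{15}
$$

Set $R=|x_0|+r$, and suppose $D_1(y)\in B_t$. Then $|D_1(y)|\le R$. Restricting the following integral to $B(x_0,r/2)$ and applying (13) gives

$$
\frac{3t}2\ge h(D_1(y))=\frac{\int h(u)\gamma_1(y-u)\,\nu(du)}{p_1(y)}
\ge\frac{c\,e^{-R|y|-|y|^2/2}}{p_1(0)\,e^{R|y|-|y|^2/2}}=c'e^{-2R|y|}.
$$

Thus $|y|\ge c''\log(1/t)$ for small $t$. By (7) and (13),

$$
\nu(B_t)\le p_1(0)\int_{|y|\ge c''\log(1/t)}e^{R|y|-|y|^2/2}\,dy\le Ce^{-c\log^2(1/t)} .
$$

This contradicts (15). So $\Omega=\mathbb R^k$, and the positive harmonic function $f$ is constant by Liouville's theorem. $\square$

## C Blow-up limits and the characterization

All quantities in Theorem 1 are invariant under a common rescaling of the source and the noise level. We take $\sigma_n=1$ and abbreviate $\mu_x=\mu_{x,1}$. With $N(x)=\int e^{-|x'-x|^2/2}\mu(dx')$,

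$$
p_s^{\mu_x}(y)=\frac{p_s(x+y)}{N(x)},\qquad
D_s^{\mu_x}(y)=D_s(x+y)-x,\qquad
J_s^{\mu_x}(y)=J_s(x+y).
\tag{16}
$$

For fixed $s$, the maps $(\nu,y)\mapsto p_s^\nu(y),D_s^\nu(y),J_s^\nu(y)$ are continuous on $\mathcal M\times\mathbb R^d$. Indeed, each derivative of $\gamma_s(y-\cdot)$, divided by $w$, is bounded and depends continuously on $y$ in the supremum norm.

**Proposition 2 (Limits of random blow-ups).** *Let $X_n\sim\mu_n$ and $\nu_n=(\mu_n)_{X_n}$. The laws of $\nu_n$ are tight in $\mathcal M$. Along any subsequence on which $\nu_n\to\nu$ in distribution, the following hold.*

*(a) Almost surely, $0\in\operatorname{supp}\nu$.*

*(b) For every $s>0$, with $J=J_s^\nu(sZ)$ and $Z$ independent of $\nu$,*

$$
m_n(s)\to\mathbb E\operatorname{tr}J,\qquad\delta_n(s)\to\mathbb E\operatorname{tr}[J(I-J)^2].
$$

*(c) If $g_n(s)\to0$, then $\nu$ almost surely satisfies (7) at level $s$.*

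*Proof.* Partition $\mathbb R^d$ into cubes $Q$ of diameter less than $r$. Every probability measure satisfies $\int_Q\mu(B(x,r))^{-1}\mu(dx)\le1$. Summing over cubes gives

$$
\sup_z\int\frac{(1+|x-z|)^{-d-1}}{\mu(B(x,r))}\,\mu(dx)\le C(d,r).
\tag{17}
$$

Since $N(x)\ge e^{-1/2}\mu(B(x,1))$, Fubini's theorem and (17) give

$$
\mathbb E\int(1+|u|)\,w(u)\,\nu_n(du)\le C_d .
$$

Sets on which this integral is bounded are relatively compact in $\mathcal M$. Markov's inequality proves tightness.

For (a), choose a continuous $\phi_r$ between the indicators of $B(0,r)$ and $B(0,2r)$. By (17),

$$
\mathbb E\Big[\Big(\int\phi_r\,d\mu_X\Big)^{-1}\Big]\le\mathbb E\frac{N(X)}{\mu(B(X,r))}\le C'(d,r)
$$

for every source. Fatou's lemma passes this bound to $\nu$. Thus $\nu(B(0,2r))>0$ almost surely for every rational $r>0$.

For (b), equation (16) shows that the Jacobian of source $n$ at its noisy observation is $J_s^{\nu_n}(sZ)$. It converges in distribution to $J$, and (8) gives uniform integrability.

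For (c), let $\phi$ be Lipschitz and supported in $B(0,R)$. Define

$$
\mathcal R_\phi(\nu)=\int\phi(D_s^\nu(y))\,p_s^\nu(y)\,dy-\int\phi\,d\nu .
$$

By (13) and dominated convergence, $\mathcal R_\phi$ is continuous on $\mathcal M$. For a source $\mu$, let $(W,X')$ be an optimal coupling of $(D_s)_\#p_s$ and $\mu$. Equation (16) gives

$$
|\mathcal R_\phi(\mu_x)|
=\frac{|\mathbb E[\phi(W-x)-\phi(X'-x)]|}{N(x)}
\le\operatorname{Lip}(\phi)\,\mathbb E\Big[|W-X'|\,\frac{\mathbf 1_{|W-x|\le R}+\mathbf 1_{|X'-x|\le R}}{N(x)}\Big].
$$

Integrate in $x\sim\mu$ and apply (17). For the sources $\mu_n$, this yields

$$
\mathbb E|\mathcal R_\phi(\nu_n)|\le C(d,\phi)\,s\sqrt{g_n(s)}\longrightarrow0 .
$$

Fatou's lemma gives $\mathcal R_\phi(\nu)=0$ almost surely. Countably many such $\phi$ determine a locally finite measure, which proves (c). $\square$

*Proof of Theorem 1.* By tightness, condition 5 holds exactly when every subsequential limit $\nu$ lies in $\mathcal F$ almost surely.

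*5 implies 4 and 3.* For the flat measure on $V$, the matrix $J_s^\nu$ is the orthogonal projector onto $V$ at every point and level. Proposition 2(b) gives $\delta_n(s)\to0$ for every $s>0$, which includes condition 4. By (12), also $b_n(s)\to0$. Both sequences are uniformly bounded by (8). Dominated convergence in (6) gives $\kappa_n(1)\to0$.

*3 implies 2, and 2 implies 1.* For $0<r\le1$, we have $g_n(r)\le g_{{\rm fl},n}(r)\le\kappa_n(r)\le\kappa_n(1)/r$.

*1 implies 5.* By Proposition 2(c), a limit $\nu$ almost surely satisfies (7) for all rational $s\in[1/2,1]$. Theorem 3 makes it a multiple of Lebesgue measure on an affine subspace. This subspace contains the origin by Proposition 2(a), and the normalization in $\mathcal M$ fixes the multiple.

*4 implies 5.* By Proposition 2(b) and continuity, almost surely $J_1^\nu(y)$ is an orthogonal projector for every $y$. Its trace is continuous and integer-valued, hence constant. The matrix $J_1^\nu$ is the Hessian of

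$$
\psi(y)=\log\int e^{\langle y,u\rangle}e^{-|u|^2/2}\,\nu(du).
$$

Therefore $\Delta J_1^\nu=\nabla^2\operatorname{tr}J_1^\nu=0$. Its entries are bounded and harmonic, so it equals the projector $\Pi$ onto a fixed subspace $V$.

Thus $\psi$ is quadratic and $e^{-|u|^2/2}\nu=\mathcal N(v,\Pi)$ for some $v$. Since $0\in\operatorname{supp}\nu$, we have $v\in V$. Then $\nu$ has density proportional to $e^{\langle v,u\rangle}$ on $V$, and polynomial growth forces $v=0$.

For a fixed source, apply the equivalence along every sequence $\sigma_n\to0$. The ratio statement follows from (2), since $m$ is bounded above and, for a nondegenerate source, away from zero at small $\sigma$. $\square$

## D Proof of the classification

### D.1 Rectifiable sources

The approximate tangent space theorem states that, for $\mu_k$-almost every $x$, the image of $\sigma^{-k}\mu_k$ under $x'\mapsto(x'-x)/\sigma$ converges vaguely to $\theta(x)\mathcal H^k|_{V_x}$. Here $0<\theta(x)<\infty$ and $V_x$ is a $k$-dimensional subspace (Ambrosio et al., 2000, Theorem 2.83). The case $k=0$ is immediate.

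The measures $\mu_k$ are mutually singular. By the Besicovitch differentiation theorem, $(\mu-\mu_k)(B(x,r))=o(\mu_k(B(x,r)))$ at $\mu_k$-almost every $x$. The same vague limit therefore holds with $\mu$ in place of $\mu_k$.

At such a point, $\mu(B(x,r))\le C_xr^k$ for all $r>0$. The $w$-weighted mass of the rescaled measures outside $B(0,R)$ is thus $O(R^{k-d-2})$, uniformly in $\sigma$. It follows that $\mu_{x,\sigma}$ converges in $\mathcal M$ to the flat measure on $V_x$.

Hence $F(\sigma)\to0$, and Proposition 2(b) gives $m(\sigma)\to\sum_kk\,\mu_k(\mathbb R^d)$. This limit is positive unless $\mu$ is purely atomic. Theorem 1 proves the first row.

### D.2 Regular fractals

Take any sequence of $\alpha$-regular sources with constant $A$, and levels $\sigma_n$ no larger than their radii $r_0$. At a support point, the normalizer of the blow-up is comparable to $\sigma_n^\alpha$. The lower bound uses the central ball. The upper bound follows by summing over cubes of diameter $\sigma_n/2$, each of which has mass at most $A\sigma_n^\alpha$.

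The blow-ups are therefore $\alpha$-regular up to radius one, with a constant depending only on $(d,\alpha,A)$. Pass to a subsequential limit $\nu$, and use Skorokhod's representation to make the convergence almost sure. Every point $u\in\operatorname{supp}\nu$ is a limit of support points of the blow-ups. Comparison with balls of half and twice the radius gives

$$
\nu(B(u,r))\asymp r^\alpha,\qquad u\in\operatorname{supp}\nu,\quad 0<r\le1/4 .
\tag{18}
$$

If $g_n(\sigma_n)\to0$, Propositions 2(c) and 1 give $\nu(B(u,r))\asymp r^k$ as $r\to0$, for $u\in\Omega$ and an integer $k$. This contradicts (18). If $m_n(\sigma_n)\to0$, then $J_1^\nu\equiv0$, so $\nu$ is a point mass. This also contradicts (18).

Thus $g$ and $m$ are bounded below by a positive constant depending only on $(d,\alpha,A)$. The second row follows from $\rho_{\rm fl}\ge\rho\ge1+g/d$, Corollary 1, and Theorem 1.

For a product source, the denoiser acts separately on the factors, and $W_2^2$ is additive. Hence $g$ and $m$ are additive. The four-corner Cantor measure is the product of two copies of the $1/2$-regular Cantor measure with contraction ratio $1/4$. This proves the third row.

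### D.3 A flat source of noninteger dimension

Generate the binary digits of $X\in[0,1]$ in cycles. Cycle $j$ begins with a block of $j$ independent fair digits, the first of which is $\xi_j$. It ends with a block of $j+\xi_j$ forced digits. A forced digit in position $k$ equals $k\bmod2$.

Among the first $k$ digits, $k/2+O(\sqrt k)$ are fair. Every occupied dyadic cell of generation $k$ therefore has mass $2^{-k/2+O(\sqrt k)}$, and the information dimension is $1/2$.

The two blocks of cycle $j$ end at positions $j^2+\sum_{i<j}\xi_i$ and $j^2+j+\sum_{i\le j}\xi_i$. Let $2^{-k-1}<\sigma\le2^{-k}$ and $R=\lfloor k^{1/8}\rfloor$. Only $O(1)$ cycles can have a block ending within $R+1$ of $k$, and they have $j\asymp\sqrt k$. A binomial point probability is $O(j^{-1/2})$. Thus positions $k-R,\dots,k+R$ lie in one block with probability $1-O(k^{-1/8})$.

This event is determined by the first $k-R$ digits. On it, let $I$ be the corresponding dyadic cell.

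- If the block is fair, all generation-$(k+R)$ subcells of $I$ have equal mass. With conditional probability $1-O(2^{-R/2})$, the point $X$ is at least $2^{R/2}\sigma$ from the ends of $I$.
- If the block is forced, the mass of $I$ lies in one such subcell, which is contained in the middle half of $I$.

With probability tending to one, the blow-up restricted to $(-2^{R/2},2^{R/2})$ therefore has one of two forms. Either it gives equal mass to the full cells of a grid of mesh at most $2^{1-R}$, or it is carried by $[-2^{1-R},2^{1-R}]$. Every subsequential limit is consequently a multiple of Lebesgue measure or a point mass at zero. Hence $F(\sigma)\to0$ and $g(\sigma)\to0$.

Now take the product with the uniform law on $[0,1]$. Its information dimension is $3/2$. Additivity and Appendix D.1 give $g\to0$ and $m\ge1-o(1)$. Theorem 1 proves the fourth row.

### D.4 Finite sources

Let $\mu$ give mass $\omega_i>0$ to distinct points $a_1,\dots,a_M$, with minimum distance $\ell$. At level $s$, put

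$$
h_i=\omega_i\gamma_s(\cdot-a_i),\qquad P_i=\frac{h_i}{p_s},\qquad
q_s=\frac{s\,e^{-\ell^2/(8s^2)}}{\ell\sqrt{2\pi}},\qquad
S=\sum_{i<j:\ |a_i-a_j|=\ell}\sqrt{\omega_i\omega_j}.
$$

We first compare the posterior mean with the maximum a posteriori (MAP) decoder. For scalar constellations, these asymptotics are due to Alvarado et al. (2014).

Fix $i\ne j$, and let $v=a_j-a_i$ and $\bar a=(a_i+a_j)/2$. Use coordinates $y=\bar a+s^2t\,v/|v|^2+sz$, with $z\perp v$. Then

$$
h_i(y)\,dy=\omega_i\,\frac{s\,e^{-|v|^2/(8s^2)}}{|v|\sqrt{2\pi}}\;e^{-t/2-s^2t^2/(2|v|^2)}\,dt\,\gamma(dz),
\tag{19}
$$

where $\gamma$ is the standard Gaussian law on $v^\perp$. The formula for $h_j$ has $\omega_j$ and $+t/2$.

Both $h_ih_j/p_s$ and $h_i\mathbf 1\{\mathrm{MAP}=a_j\}$ are at most $\min(h_i,h_j)$. If $|v|>\ell$, their integrals are $o(q_s)$. If $|v|=\ell$, the parallelogram law gives $|a_k-\bar a|^2\ge3\ell^2/4$ for every other atom. Hence $h_k/h_i\to0$ at fixed $(t,z)$, and dominated convergence yields

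$$
\frac{\mathbb E[P_iP_j]}{q_s}\to\sqrt{\omega_i\omega_j}\int_{\mathbb R}\frac{dt}{2\cosh(t/2)}=\pi\sqrt{\omega_i\omega_j},
\qquad
\frac{\mathbb P(X=a_i,\ \mathrm{MAP}=a_j)}{q_s}\to2\sqrt{\omega_i\omega_j}.
$$

Since $\mathrm{mmse}=\sum_{i<j}|a_i-a_j|^2\,\mathbb E[P_iP_j]$, we obtain at level $\sigma$

$$
\mathrm{mmse}\sim\pi\ell^2Sq_\sigma,\qquad
\mathbb E|\mathrm{MAP}-X|^2\sim\ell^2\,\mathbb P(\mathrm{MAP}\ne X)\sim4\ell^2Sq_\sigma .
\tag{20}
$$

A perfect-perception decoder takes values in the support and errs at least as often as MAP. Its squared error is at least $\ell^2\,\mathbb P(\mathrm{MAP}\ne X)$. Therefore $\liminf\rho\ge4/\pi$.

It remains to show that $\mathbb P(x(0)\ne\mathrm{MAP})=o(q_\sigma)$. Along a trajectory, let

$$
\Lambda_{ij}(s)=\log\frac{P_j}{P_i}=\log\frac{\omega_j}{\omega_i}+\frac{\langle v,x(s)-\bar a\rangle}{s^2}.
$$

Equation (3) gives

$$
\Lambda_{ij}'=-s^{-3}\big\langle v,(x-\bar a)+(D_s(x)-\bar a)\big\rangle .
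$$

Fix $0<\epsilon<1$, and define $E_{ij}(s)=\{-\epsilon<\Lambda_{ij}(s)<0,\ P_i\ge1/M\}$.

Suppose $x(0)=a_i$ and the MAP decision at level $\sigma$ is different. All $\Lambda_{ij}$ with $j\ne i$ tend to $-\infty$ as $s\to0$. Let $s_0\le\sigma$ be the smallest level at which one of them vanishes. On $(0,s_0]$ we have $P_i\ge1/M$, and that log-ratio crosses $(-\epsilon,0)$. Consequently,

$$
\mathbb P(x(0)\ne\mathrm{MAP})\le\frac1\epsilon\sum_{i\ne j}\int_0^\sigma\mathbb E\big[|\Lambda_{ij}'(s)|\,\mathbf 1_{E_{ij}(s)}\big]\,ds .
\tag{21}
$$

On $E_{ij}(s)$, we have $\langle v,x-\bar a\rangle=O(s^2)$, $|P_j-P_i|\le\epsilon$, and $p_s\le Mh_i$. Expanding $D_s=\sum_kP_ka_k$ gives

$$
|\Lambda_{ij}'|\le Cs^{-3}\Big(s^2+\epsilon+\sum_{k\ne i,j}P_k\Big),
$$

where $C$ depends only on $\mu$.

In the coordinates (19), the event restricts $t$ to a fixed interval of length $\epsilon$. For a closest pair, this strip has $h_i$-mass at most $C\epsilon q_s$, and $\sum_{k\ne i,j}P_k\to0$ pointwise on it. For any other pair, its $h_i$-mass is $o(q_s)$. Since $x(s)\sim p_s$, each expectation in (21) is at most $Cs^{-3}q_s(\epsilon^2+o(1))$ as $s\to0$.

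Finally, $q_s'\ge\ell^2q_s/(4s^3)$, so $\int_0^\sigma s^{-3}q_s\,ds\le4q_\sigma/\ell^2$. Equation (21) gives

$$
\limsup_{\sigma\to0}\,q_\sigma^{-1}\,\mathbb P(x(0)\ne\mathrm{MAP})\le C\epsilon .
$$

Let $\epsilon\to0$. The support is bounded, so the flow and MAP errors differ by $o(q_\sigma)$. By (20), $\rho_{\rm fl}\to4/\pi$. Together with $\rho\le\rho_{\rm fl}$ and the lower bound, this proves the last row and completes the proof of Theorem 4. $\square$
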